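# Concave Sums in Weighted Group Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—In weighted group testing, a query to a set returns one of its elements, drawn proportionally to weight, together with that weight. At constant accuracy, $O(\log\log n)$ queries are known to suffice for both the total weight and the number of non-zero weights. We ask what it costs to estimate the sums $\sum_i g(w_i)$ that lie between these two, and answer up to absolute constants for every concave $g$ and every accuracy. The answer is governed by the number of scales at which $g$ bends. In particular, each moment $\sum_i w_i^p$ with $0<p<1$ takes $\Theta(\log n/\log\log n)$ queries, exponentially more than either endpoint. Our methods also show that approximating Shannon entropy multiplicatively takes $\Theta(\log\log n/\log\log\log n)$ probability-revealing conditional samples. The previous bound was $O(\log n)$, and its optimality was open.**

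Keywords: Group testing, Conditional sampling, Frequency moments, Entropy estimation

## I. Introduction

Group testing, which goes back to Dorfman [1], learns about a population of $n$ items by examining pools of them. Acharya, Canonne, and Kamath [2] introduced a weighted version. Item $i$ has an unknown weight $w_i\ge0$, and a test on a pool reveals one member, chosen proportionally to weight, along with its weight. They estimate the total weight $W$ within a factor $1\pm\varepsilon$ using $\tilde O(\log^3 n/\varepsilon^2)$ tests. They also use an estimate of the size of the support $S$ to choose between algorithms.

The quantities $|S|$ and $W$ are the two ends of the family $F_p=\sum_{i\in S}w_i^p$, $0\le p\le1$. For constant $\varepsilon$, both are now known to need only $O(\log\log n)$ queries [5, 6]. Is everything in between as easy?

We show that it is not. Uniformly over $0<p\le1$ and $n^{-1/2}\le\varepsilon\le1/2$, the query complexity of $F_p$ is

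$$\Theta\left(\log\log n+\frac1{\varepsilon^2}+\frac{(1-p)\log n}{\log\big(2+\varepsilon^2(1-p)\log n\big)}\right).\tag{1}$$

This is one case of Theorem 1, which gives the complexity of $\sum_i g(w_i)$ for every concave $g$. Over a range of weights where $g$ is nearly constant, the task resembles counting. Where $g$ is nearly linear, it resembles summing. Each alternation between the two behaviors costs a constant number of extra queries, and this cost is unavoidable.

*Relation with previous work:* The model is a labelled form of conditional sampling [3, 4]. The mass estimator of Adar, Fischer, and Levi [5] yields $W$ with $O(\log\log n)+\tilde O(1/\varepsilon^4)$ queries. For $|S|$, Falahatgar et al. [6] use $O(\log\log n+1/\varepsilon^2)$ queries, and Chakraborty, Kumar, and Meel [7] prove this optimal up to a factor $\log(1/\varepsilon)$.

The paper [5] also learns the histogram of a distribution with $\tilde O(\log n)$ queries, and proves an $\Omega(\log n)$ bound for a property built from codes. A histogram that is accurate in total variation does not determine $F_p$, since elements of negligible total weight can dominate $F_p$.

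Without conditioning, sums and moments take polynomially many samples in the worst case [8–10], and $F_p$ takes $\Omega(n)$ samples when $p\le1/2$ [9]. Non-adaptive conditional queries are considered in [11] for sums of monotone weights. We know of no earlier study of fractional moments, or of general concave sums, in weighted group testing.

Golia, Juba, and Meel [12] treat the case $W=1$. They estimate Shannon entropy within a factor $1\pm\varepsilon$ using $O(\log n/\varepsilon^2)$ queries, and ask whether this is optimal. Theorem 11 improves the dependence on $n$ exponentially and shows that the new dependence is tight.

We borrow several ideas. Comparing a random subset with a reference element is central to [5]. Cohen [13] decomposes concave functions into capping functions for sketching, and sparse decompositions of this kind are classical in interpolation theory [14]. Dividing by uniform random variables comes from priority and precision sampling [15, 16]. Our search for a maximum is a version of a theorem of Gao et al. [17].

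*Motivation:* Concave sums are the usual way to keep a few large items from dominating a statistic [13]. An operator who can sample traffic by volume may care about capped usage, square-root usage or logarithmic usage per client. These look like interchangeable ways of damping large values. Our results show that the first is as cheap to estimate as the total volume, while the other two are as expensive as any concave sum.

*Organization:* Section II defines the problem and states the characterization, and Section III collects tools. Section IV handles a single capping function. Section V combines several of them into the general algorithm, and Section VI proves the matching lower bound. Section VII derives the results on moments and entropy.

## II. Problem Statement

The input is a vector of weights $w_1,\dots,w_n\ge0$. Write $W_T=\sum_{i\in T}w_i$ and $W=W_{[n]}$. A *labelled conditional query* to $T\subseteq[n]$ returns $(i,w_i)$, where $i\in T$ has probability $w_i/W_T$, or is uniform in $T$ if $W_T=0$. Queries may be adaptive, and only their number is counted.

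Call $g:[0,\infty)\to[0,\infty)$ *admissible* if $g(0)=0$, $g\not\equiv0$, $g$ is non-decreasing, and $g(t)/t$ is non-increasing on $(0,\infty)$. Every non-zero concave $g\ge0$ with $g(0)=0$ is admissible, including $\mathbf 1[t>0]$. Put

$$G=\sum_{i=1}^n g(w_i).$$

Let $Q_g(n,\varepsilon)$ be the least number of queries with which an algorithm that knows $g$ can output a value in $(1\pm\varepsilon)G$, with probability at least $2/3$ on every input.

For $R\ge2$, an *$R$-chain* is a sequence $0<t_1<\dots<t_K$ such that

$$g(t_{k+1})\ge R\,g(t_k)\qquad\text{and}\qquad\frac{g(t_{k+1})}{t_{k+1}}\le\frac1R\cdot\frac{g(t_k)}{t_k}\qquad(1\le k<K).$$

Thus between consecutive points, $g$ is far from constant and far from linear. The *span* of the chain is $g(t_K)/g(t_1)$. Let $\nu(R)=\nu_g(R,n)$ be the greatest length of an $R$-chain of span at most $n$.

*Theorem 1 (Characterization):* For every admissible $g$, every $n\ge4$ and every $n^{-1/2}\le\varepsilon\le1/2$,

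$$Q_g(n,\varepsilon)=\Theta\left(\log\log n+\inf_{R\ge2}\Big\{\frac R{\varepsilon^2}+\nu_g(R,n)\Big\}\right).$$

For $\varepsilon<n^{-1/2}$, we have $Q_g(n,\varepsilon)=\Theta(n)$. The implied constants are absolute.

## III. Preliminaries

We write $\log$ for the base-2 logarithm. An admissible $g$ is subadditive, and is positive and continuous on $(0,\infty)$. Define the *caps* $c_t(w)=\min(1,w/t)$ for $t>0$, and $c_0(w)=\mathbf 1[w>0]$. For $t>0$,

$$g(t)\,c_t(w)\le g(w)\le g(t)\max(1,w/t).\tag{2}$$

The function $\nu$ is non-increasing, and $1\le\nu(R)\le1+\log n/\log R$. Keeping every other point of a chain shows that $\nu(R)\le2\nu(R^2)$. For any integer $d\ge1$, a chain of span at most $s^d$ splits into at most $d$ chains of span at most $s$.

To *subsample at rate $r$* is to keep each element independently with probability $r$. To *list* a set is to query it, delete the returned element, and repeat, stopping if the set becomes empty or a zero weight is returned. Give each element an independent exponential clock of rate $w_i$. A query is then distributed as the first clock to ring, and a listing as the order of ringing. For clocks of rates $\alpha,\alpha',\gamma$, the probability that the first two both precede the third is

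$$\frac{\alpha}{\alpha+\alpha'+\gamma}\cdot\frac{\alpha'}{\alpha'+\gamma}+\frac{\alpha'}{\alpha+\alpha'+\gamma}\cdot\frac{\alpha}{\alpha+\gamma}\le2\cdot\frac{\alpha}{\alpha+\gamma}\cdot\frac{\alpha'}{\alpha'+\gamma}.\tag{3}$$

We also need to find a maximum from threshold tests, as in [17]. We include a proof because our tests may be inconsistent with one another.

*Lemma 2:* Consider a yes/no table with $K$ rows and columns $0,\dots,2^\ell$, where $\ell\ge1$. Suppose column $0$ is all "yes" and column $2^\ell$ is all "no". By reading $O(K+\ell)$ entries, one can find $j^*$ such that some row has a "yes" in column $j^*$, and every row has a "no" in some column $j\le j^*+1$.

*Proof:* Suppose first that every row is monotone. Identify a row with the $\ell$-bit index of its last "yes", so that we seek the largest row. Two reads compare a row's prefix with a given string, and if they are equal, one more read gives the next bit.

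A *pass* maintains a string $\sigma$, initially empty, and a stack of $|\sigma|$ rows. The $d$-th row from the bottom agrees with $\sigma$ on its first $d$ bits. To *trim* against a row means: while that row's $|\sigma|$-bit prefix exceeds $\sigma$, discard the top of the stack and delete the last bit of $\sigma$.

Take each row in turn and trim against it. If its prefix is now smaller than $\sigma$, or if $|\sigma|=\ell$, discard it. Otherwise push it and append its next bit to $\sigma$. After all rows are handled, go up the stack from the bottom and trim against each row still present.

A row is discarded only in favor of one at least as large. At the end, $|\sigma|\ge1$ rows survive, none has a prefix above $\sigma$, and the top one has prefix $\sigma$. So $\sigma$ is a prefix of the maximum. The pass costs $O(1)$ reads per participating row. Recurse on the survivors and the remaining bits, treating a survivor with prefix below $\sigma$ as zero. Each later pass has as many rows as the preceding pass fixed bits, so the total cost is $O(K+\ell)$.

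For a general table, run the same procedure, but infer an entry without reading it whenever monotonicity and earlier reads would force its value. The entries read are then consistent with some monotone table, and the output is the maximum of every such table. Considering the smallest and the largest of these tables gives the two claims. ∎

## IV. Warmup: a single cap

Fix $t\ge0$ and $\lambda>0$, and let

$$\mu=\lambda\sum_{i=1}^n c_t(w_i).$$

We give a two-query test of whether $\mu$ is large, and then an unbiased estimator with cost $O(1+\mu)$ and variance $O(\mu)$.

Both begin by subsampling $[n]$ at rate $r=\min(1,\lambda)$ to get a set $T$. Put $\tau=t/\max(1,\lambda)$. Call $i$ *heavy* if $w_i>\tau$, and *light* if $0<w_i\le\tau$. Let $u_i=\max(1,\lambda)\,c_t(w_i)$ and $U=\sum_{i\in T}u_i$. Light elements have $u_i=w_i/\tau$, and heavy elements have $1\le u_i\le w_i/\tau$. (If $t=0$, nothing is light and the last bound is vacuous.) Since either $T=[n]$ or every $u_i\le1$,

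$$\mathbb E U=\mu,\qquad\operatorname{Var}U\le\mu.\tag{4}$$

The procedure TEST$(t,\lambda)$ queries $T$ and gets an element $x$. It says "no" if $T$ is empty or $w_x=0$, and "yes" if $x$ is heavy. If $x$ is light, it subsamples $T\setminus\{x\}$ at rate $w_x/\tau$ to get $T'$, and queries $T'\cup\{x\}$. It then says "no" exactly when $x$ is returned again.

*Lemma 3:* TEST$(t,\lambda)$ says "yes" with probability at most $\mu$, and "no" with probability at most $6/\sqrt\mu$.

*Proof:* Condition on $T$. If $T$ has a heavy element, then $U\ge1$. Otherwise, given a light $x$, "yes" has probability at most $\mathbb E[W_{T'}]/w_x\le W_T/\tau=U$. Either way $\mathbb P[\text{yes}\mid T]\le U$, which gives the first claim.

For the second, we show $\mathbb P[\text{no}\mid T]\le3/\sqrt U$. We may assume $U>1$ and $\tau>0$. For light $x$, let $A_x=\sum_{i\in T\setminus\{x\}}\min(w_i,w_x)/\tau$. Suppose that in the second query the clock of $x$ rings at time $s/w_x$. Then $v=1-e^{-s}$ is uniform on $[0,1]$. Given $s$, each other $i\in T$ independently enters $T'$ and beats $x$ with probability

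$$\frac{w_x}\tau\big(1-e^{-sw_i/w_x}\big)\ge\frac{\min(w_i,w_x)}\tau\,v.$$

So $x$ is returned again with probability at most $\int_0^1e^{-vA_x}\,dv\le1/A_x$.

The light elements $x$ with $A_x<\sqrt U$ have total weight at most $\tau(\sqrt U+1)$, as one sees from the heaviest of them. Since $W_T\ge\tau U$,

$$\mathbb P[\text{no}\mid T]\le\frac{\sqrt U+1}U+\frac1{\sqrt U}\le\frac3{\sqrt U}.$$

By (4), $\mathbb P[U<\mu/2]\le4/\mu$. Hence $\mathbb P[\text{no}]\le4/\mu+3\sqrt{2/\mu}\le6/\sqrt\mu$ when $\mu\ge36$. For smaller $\mu$ the claim is trivial. ∎

*Lemma 4:* Let $f$ be a known function with $0\le f\le\lambda c_t$. With $O(1+\mu)$ expected queries, one can produce $Z$ with $\mathbb EZ=\sum_if(w_i)$ and $\mathbb EZ^2=O(\mu+\mu^2)$.

*Proof:* Put $f_i=f(w_i)/r$, so that $f_i\le u_i$. The procedure has three steps.

1. List $T$ until a light element $x$ appears. If none does, the whole support of $T$ has been listed, and we return $\sum_{i\in T}f_i$.
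2. Subsample $T\setminus\{x\}$ at rate $w_x/\tau$ to get $T'$. List $T'\cup\{x\}$ until $x$ appears. Let $N$ be the number of light elements before $x$, and put $\hat V=w_x+2\tau N$.
3. List $T$ afresh until a light element $y$ appears. Let $\mathcal H$ be the set of elements before $y$. Return $Z=Z_1+Z_2$, where
$$Z_1=\frac{f_y}{w_y}\hat V,\qquad Z_2=\sum_{i\in\mathcal H}f_i\Big(1+\frac{\hat V}{w_i}\Big).$$

Condition on $T$. By (4), it suffices to show that the output has mean $\sum_{i\in T}f_i$ and second moment $O(U+U^2)$, at expected cost $O(1+U)$. This is clear if $T$ has no light element. Otherwise let $V\le\tau U$ be the total weight of its light elements.

Given $x$, a light $i\ne x$ is counted in $N$ with probability

$$\pi_i=\frac{w_x}\tau\cdot\frac{w_i}{w_i+w_x}\le\frac{w_i}\tau.$$

Summing over light elements, and pairing the terms $(x,i)$ and $(i,x)$, gives

$$\mathbb E\hat V=\frac1V\Big(\sum_xw_x^2+\sum_{x\ne i}\frac{2w_x^2w_i}{w_x+w_i}\Big)=\frac1V\Big(\sum_xw_x^2+\sum_{x\ne i}w_xw_i\Big)=V.$$

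By (3), two elements $i\neq j$ are both counted with probability at most $2\pi_i\pi_j$. Hence $\mathbb EN^2\le V/\tau+2(V/\tau)^2$, and

$$\mathbb E\hat V^2\le2V^2+8\tau^2\,\mathbb EN^2\le18V(V+\tau).$$

The listing in Step 3 is independent of $\hat V$. It ends at $y$ with probability $w_y/V$, and it puts a heavy $i$ in $\mathcal H$ with probability $p_i=w_i/(w_i+V)$. So $\mathbb EZ_1$ and $\mathbb EZ_2$ are the sums of $f_i$ over the light and the heavy elements of $T$, respectively.

Since $f_y/w_y\le1/\tau$, we have $\mathbb EZ_1^2\le18U(U+1)$. For heavy $i$, the bound $\tau<w_i$ gives $\mathbb E(1+\hat V/w_i)^2\le18/p_i^2$. By (3) and Cauchy–Schwarz, with sums over heavy elements,

$$\mathbb EZ_2^2\le18\Big(\sum_i\frac{f_i^2}{p_i}+2\sum_{i\ne j}f_if_j\Big)\le54U^2.$$

Here we used $f_i^2/p_i=f_i^2+f_i(f_i/w_i)V\le f_i^2+f_iU$.

Finally, $T$ has at most $U$ heavy elements. The three listings therefore use at most $3(U+1)+N$ queries, and $\mathbb EN\le U$. ∎

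The term $\mu^2$ can be removed by splitting the work into about $\mu$ pieces. We do not know $\mu$, but TEST locates it well enough.

*Lemma 5:* In Lemma 4, one can also achieve $\operatorname{Var}Z=O(\mu)$.

*Proof:* For $j=0,1,\dots$, run TEST$(t,\lambda/2^j)$ four times. Stop at the first $j$ where all four runs say "no", and put $M=2^j$.

Write $\mu_j=\mu/2^j$. By Lemma 3, stage $j$ continues with probability at most $4\mu_j$, which is at most $1/4$ once $2^j\ge16\mu$. So $\mathbb EM=O(1+\mu)$. Stage $j$ stops with probability at most $6^4/\mu_j^2$, so

$$\mathbb E[\mu/M]\le1+\sum_{j:\,\mu_j>1}6^4/\mu_j=O(1).$$

Now add up $M$ independent runs of Lemma 4 with parameters $t$, $\lambda/M$ and $f/M$. Given $M$, the sum has the required mean, variance $O(\mu+\mu^2/M)$ and expected cost $O(M+\mu)$. Averaging over $M$ completes the proof. ∎

## V. An optimal algorithm for every concave sum

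We approximate $g$ within a factor $R$ by $O(\nu(R))$ caps, and apply Lemma 5 to each. This requires a constant-factor estimate of the total contribution of the caps. A separate binary search for each cap would cost $\nu(R)\log\log n$ queries. We avoid this product by rescaling the contributions at random, so that their maximum tracks their sum, and then using Lemma 2.

*Theorem 6 (Main upper bound):* Let $n\ge4$, $n^{-1/2}\le\varepsilon\le1/2$ and $R\ge2$. There is an algorithm that makes $O(\log\log n+R/\varepsilon^2+\nu(R))$ queries and outputs a value in $(1\pm\varepsilon)G$ with probability at least $9/10$. If bounds $0<G_-\le G\le G_+$ are known in advance, then $\log\log n$ can be replaced by $\log\log(4G_+/G_-)$.

We first construct the caps. Given $a,b>0$, let

$$I=\{w\in(0,b]:g(w)\ge\varepsilon a/(2n)\},$$

assume it is non-empty, and put $s_0=\inf I$. For $k=1,2,\dots$, make the following choices.

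- Let $t_k$ be the largest $t\in[s_{k-1},b]$ with $g(t)/t\ge g(s_{k-1})/(Rs_{k-1})$, and put $a_k=g(t_k)$. If $s_0=0$, take instead $t_1=0$ and $a_1=g(0^+)$, which is then positive.
- Let $s_k$ be the largest $s\in[t_k,b]$ with $g(s)\le Ra_k$. If $s_k=b$, stop and put $K=k$.

When $s_k<b$, continuity gives $g(s_k)=Ra_k$, and so $a_{k+1}\ge Ra_k$. The construction therefore terminates. Let $I_1=I\cap(0,s_1]$ and $I_k=(s_{k-1},s_k]$ for $k\ge2$. These sets partition $I$.

---

**Algorithm 1** CONCAVE-SUM (with a small absolute constant $\kappa>0$)

1. Query $[n]$ to get $x$. If $w_x=0$, return $0$.
2. Put $a=g(w_x)$ and $b=50nw_x$, and construct the caps. If no bounds are supplied, take $G_-=a$ and $G_+=51na$.
3. Put $\Gamma_j=2^jG_-/(2R)$. Let $\ell\ge1$ be least with $\Gamma_{2^\ell-1}\ge6G_+$. Draw $v_1,\dots,v_K$ independently and uniformly from $(0,1]$.
4. For $0<j<2^\ell$, let entry $(k,j)$ of a table be "yes" if two independent runs of TEST$(t_k,\,a_k/(v_k\Gamma_j))$ both say "yes". Apply Lemma 2, evaluating entries on demand, and put $\hat Y=\Gamma_{j^*}$.
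5. Put $\Delta=\kappa\varepsilon^2\hat Y/R^2$. For each $k$, obtain $Z^{(k)}$ from Lemma 5 with $t=t_k$, $\lambda=a_k/\Delta$ and $f=g\cdot\mathbf 1_{I_k}/(R\Delta)$.
6. Return $\hat G=R\Delta\sum_kZ^{(k)}$.

---

*Proof of Theorem 6:* We prove the bound with $R^2/\varepsilon^2$ in place of $R/\varepsilon^2$. Running the algorithm with parameter $R'=\max(2,\sqrt R)$ then gives the theorem, since $R'^2\le2R$ and $\nu(R')\le2\nu(R)$.

*Correctness:* Assume $W>0$. With probability at least $49/50$ we have $w_x\ge W/(50n)$, that is, $W\le b$. Condition on such an $x$. By (2), $a\le G\le(n+W/w_x)a\le51na$. Weights outside $I$ contribute at most $\varepsilon a/2$, so $G'=\sum_{i:\,w_i\in I}g(w_i)$ lies in $[(1-\varepsilon/2)G,\,G]$.

If $2\le k\le K-2$, then $t_{k+1}<b$, and so

$$\frac{g(t_{k+1})}{t_{k+1}}=\frac{g(s_k)}{Rs_k}\le\frac{g(t_k)}{Rt_k}.$$

Thus $t_2,\dots,t_{K-1}$ is an $R$-chain in $I$. Since $g(b)\le50na$, its span is at most $100n^2/\varepsilon\le n^6$. Hence $K\le6\nu(R)+2$.

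Next, we claim that

$$g(w)\le Ra_kc_{t_k}(w)\ \text{ for }w\in I_k,\qquad\sum_ka_kc_{t_k}(w)\le6g(w)\ \text{ for all }w.\tag{5}$$

The first bound follows from the choice of $t_k$ when $w\le t_k$, and from the choice of $s_k$ when $w\ge t_k$. In the second, each term is at most $g(w)$ by (2). Among the chain points, the terms with $t_k\le w$ increase geometrically, and those with $t_k>w$ decrease geometrically. Each group sums to at most $2g(w)$, and only $k=1$ and $k=K$ remain.

Put $Y_k=a_k\sum_ic_{t_k}(w_i)$ and $Y=\sum_kY_k$. By (5), $G/(2R)\le Y\le6G$, so $\Gamma_0\le Y\le\Gamma_{2^\ell-1}$. The tests in entry $(k,j)$ have $\mu=Y_k/(v_k\Gamma_j)$. We show that $\hat Y$ is within a large constant factor $A$ of $Y$.

For uniform $v$ we have $\mathbb E\min(1,z^2/v^2)\le2z$. So by Lemma 3, entry $(k,j)$ with $0<j<2^\ell$ is "yes" with probability at most $2Y_k/\Gamma_j$. Therefore

$$\mathbb P[\hat Y>AY]\le\sum_{j:\,\Gamma_j>AY}\frac{2Y}{\Gamma_j}\le\frac4A.$$

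In the other direction, some $k$ has $Y_k/v_k\ge Y/5$, except with probability $\prod_k\max(0,1-5Y_k/Y)\le e^{-5}$. Fix the $v$'s and such a $k$. If $\hat Y<Y/A$, then row $k$ has a "no" in a column with $\Gamma_j<2Y/A$. By Lemma 3, this has probability at most

$$\sum_{j:\,\Gamma_j<2Y/A}12\sqrt{5\Gamma_j/Y}=O(A^{-1/2}).$$

We can thus fix $A$ so that $Y/A\le\hat Y\le AY$ with probability at least $49/50$. Condition on such a $\hat Y$.

By (5), the calls in Step 5 satisfy $f\le\lambda c_t$, and the $k$-th has $\mu=Y_k/\Delta$. They are independent, so

$$\mathbb E\hat G=G',\qquad\operatorname{Var}\hat G=O(R^2\Delta Y)=O(\kappa A\varepsilon^2G^2).$$

For small enough $\kappa$, Chebyshev's inequality gives $|\hat G-G'|\le\varepsilon G/2$ with probability at least $49/50$.

*Query complexity:* Step 4 makes $O(K+\ell)$ queries, where $\ell=O(\log\log(4G_+/G_-)+R)$. Under the conditioning above, Step 5 makes $O(K+Y/\Delta)=O(\nu(R)+R^2/\varepsilon^2)$ queries in expectation. We abort at a large constant multiple of this bound, which by Markov's inequality adds at most $1/50$ to the failure probability. The four failure probabilities sum to less than $1/10$. ∎

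## VI. Lower bounds

We use the standard bound on distinguishing two coins.

*Lemma 7:* Let $0<\beta_0<\beta_1\le1/2$. Suppose a procedure reads bits of an i.i.d. Bernoulli$(\beta)$ string and identifies $\beta\in\{\beta_0,\beta_1\}$ with probability at least $0.64$ in both cases. Then in one of the cases it reads $\Omega(\beta_0/(\beta_1-\beta_0)^2)$ distinct bits in expectation.

*Proof:* Stop the procedure after $25$ times the larger expectation. It still succeeds with probability $0.6$. Each new bit contributes Kullback–Leibler divergence at most $2(\beta_1-\beta_0)^2/\beta_0$, and Pinsker's inequality gives the claim. ∎

We also use the fact that $\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^2\le1+16\varepsilon<1+20\varepsilon$ for $\varepsilon\le1/2$. So if $G$ is within a factor $1\pm\varepsilon$ of one of two values with ratio $1+20\varepsilon$, a $(1\pm\varepsilon)$-estimate of $G$ tells us which.

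### A. The cost of a chain

We place weights at each point of a chain, in numbers that make all points contribute equally to $G$. Hidden bits then boost some of these levels. A query to a set is unlikely to meet the high levels, which are too rare, or the low levels, which carry too little weight. It should therefore depend on only a few bits. An adaptive algorithm can upset this picture by removing elements it has already found, so the proof is amortized.

Fix $\varepsilon\le1/2$, an $R$-chain $t_1,\dots,t_K$, and numbers $B,\Lambda$ with

$$100\le B\le\min(R,\ \varepsilon^2K/100),\qquad g(t_K)\le\Lambda\le\sqrt n\,g(t_1).\tag{6}$$

Put $\rho_k=\Lambda/(n\,g(t_k))$. The chain conditions become

$$\rho_k\ge R\rho_{k+1},\qquad\rho_{k+1}t_{k+1}\ge R\rho_kt_k.\tag{7}$$

By (6), $K\ge10^4/\varepsilon^2$ and $\rho_1\le n^{-1/2}\le2^{1-K}$. Hence

$$\eta:=(B+1)\sum_k\rho_k\le K2^{-K}\le\varepsilon/10^4.$$

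Each *cell* $(i,k)\in[n]\times[K]$, in row $i$ and at level $k$, independently receives a type. It is *fixed* with probability $\rho_k$, *switched* with probability $B\rho_k$, and *empty* otherwise. Draw independent Bernoulli$(\beta)$ bits $\xi_1,\dots,\xi_K$, where $\beta$ is either $\beta_0=1/B$ or $\beta_1=(1+40\varepsilon)/B$. A cell $(i,k)$ is *active* if it is fixed, or if it is switched and $\xi_k=1$. Let $w_i$ be the sum of $t_k$ over the active cells of row $i$.

*Theorem 8 (Main lower bound):* For these instances:

(a) with probability at least $0.98$, $G\in(1\pm\varepsilon)\Lambda K(1+B\beta)$;

(b) identifying $\beta$ with probability at least $0.64$ in both cases requires $\Omega(B/\varepsilon^2)$ queries. This remains true if elements of known weight are added to the universe.

*Proof of (a):* Let $\tilde G$ be the sum of $g(t_k)$ over all active cells. Given $\xi$, it has mean $m_\xi=\Lambda(K+B\sum_k\xi_k)$ and variance at most $g(t_K)m_\xi\le m_\xi^2/K$.

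By subadditivity, $G\le\tilde G$. The difference is at most the contribution of active cells that share a row with another active cell, and this has mean at most $\eta m_\xi$. Chebyshev's and Markov's inequalities give $G\in(1\pm\varepsilon/4)m_\xi$, except with probability $64/(\varepsilon^2K)+8\eta/\varepsilon<0.01$.

Over the choice of $\xi$, the variable $m_\xi$ has mean $\Lambda K(1+B\beta)$ and relative variance at most $B/(4K)\le\varepsilon^2/400$. So it is within a factor $1\pm\varepsilon/2$ of its mean, except with probability $0.01$. ∎

*Proof of (b):* For any fixed $\xi$, we simulate a $q$-query algorithm exactly while reading $O(q)$ bits of $\xi$ in expectation. Lemma 7 then gives $q=\Omega(B/\varepsilon^2)$.

*The simulation:* All cells start *covered*. To *uncover* a cell at level $k$, draw its type, and read $\xi_k$ if it is switched.

To answer a query $T$, give each cell $(i,k)$ with $i\in T$ a fresh exponential clock of rate $t_k$. Visit these cells in order of ringing, uncovering them as needed, until an active cell $(i,k)$ is met. Uncover the rest of row $i$ and return $(i,w_i)$. If no cell is active, return a uniform element with weight $0$. Added elements of known weight get their own clocks, which can only end the visits earlier.

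The answers have the correct distribution. Moreover, given the past, the covered cells are independent and have their original distribution.

*Spent levels:* Let $e_k$ be $\rho_k$ times the current number of uncovered cells at level $k$. Call the level *spent* once $e_k>1/2$. The expectation of $\sum_ke_k$ equals the expected number of uncovered fixed cells. A query uncovers at most one fixed cell during its visits, and at most $\eta$ more in expectation when it completes a row. So $\mathbb E\sum_ke_k\le2q$ at the end, and at most $4q$ levels are ever spent, in expectation.

*Unspent levels:* Condition on the past at the start of a query $T$. It remains to show that, in expectation, this query uncovers switched cells at only $O(1)$ currently unspent levels. Completing a row contributes at most $\eta$. For the visits, put $z_k=\rho_k|T|$.

A level with $z_k<1$ has a covered switched cell in $T$ with probability at most $\min(1,Bz_k)$. By (7) and $B\le R$, these probabilities sum to at most $1+B/(R-1)\le3$.

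Let $k_0>k_1>\cdots$ be the unspent levels with $z_k\ge1$. By (7), $z_{k_s}\ge R^s$. Let $X_s$ count the covered fixed cells of $T$ at level $k_s$. It is binomial with mean at least $z_{k_s}-e_{k_s}\ge z_{k_s}/2$, so

$$\mathbb P[X_s<z_{k_s}/4]\le8/z_{k_s}\le8R^{-s}.$$

For $h>s$, a covered switched cell at level $k_h$ is visited only if its clock rings before those of all these $X_s$ cells. Given $X_s\ge z_{k_s}/4$, the expected number of such cells is at most

$$\frac{Bz_{k_h}t_{k_h}}{z_{k_s}t_{k_s}/4}\le4BR^{-(h-s)}\le4R^{1-(h-s)},$$

again by (7). Take $s=\lfloor h/2\rfloor$. The levels $k_0,k_1,\dots$ then contribute at most

$$1+\sum_{h\ge1}\big(8R^{-\lfloor h/2\rfloor}+4R^{1-\lceil h/2\rceil}\big)=O(1).\qquad∎$$

### B. Two bounds that hold for every $g$

On $0/1$ weights, $G=g(1)|S|$. Bounds close to the next one appear in [5, 7]. We give a short proof that applies to labelled queries and $0/1$ weights.

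*Lemma 9:* For $n\ge4$ and $\varepsilon\le1/2$, we have $Q_g(n,\varepsilon)=\Omega(\log\log n+\min(n,1/\varepsilon^2))$.

*Proof:* At least one query is needed, so we may assume $n$ is large.

*Dependence on $\varepsilon$:* By increasing $\varepsilon$ if necessary, assume $n\ge4000/\varepsilon^2$. Let the weights be i.i.d. Bernoulli$(\beta)$, with $\beta\in\{1/40,\ (1+20\varepsilon)/40\}$. With probability at least $0.99$ we have $|S|\in(1\pm\varepsilon)\beta n$, so an estimator identifies $\beta$ with probability above $0.64$. A query can be simulated by scanning its set in random order until a $1$ is found. This reads at most $40$ new bits in expectation, and Lemma 7 gives $\Omega(1/\varepsilon^2)$.

*Dependence on $n$:* Let $J=\lfloor\frac12\log_{10}n\rfloor$. Draw $j$ uniformly from $[J]$, and subsample $[n]$ at rate $10^{-j}$ to get $S$. An estimator making $q$ queries recovers $j$ with probability at least $2/3-o(1)$.

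Consider the following ideal oracle. It keeps the set $P$ of elements it has returned with weight $1$. On a query $T$, it computes $z=10^{-j}|T\setminus P|$. If $z>1$, it returns a uniform element of $T\setminus P$ with weight $1$. Otherwise it answers as if $S=P$.

In the $h$-th hybrid, the first $h$ answers are ideal. Then $S$ is drawn as $P$ together with a subsample of the other elements at rate $10^{-j}$, and all later answers are real. Given the first $h$ answers, hybrids $h$ and $h+1$ differ only in the joint law of $S$ and the next answer.

If $z\le1$, these two laws are within total variation distance $\delta(z)=z$. If $z>1$, put $d=|T\cap P|\le q$ and $X=|S\cap(T\setminus P)|$. A pair $(S,x)$ with $x\in S\cap(T\setminus P)$ has probability $\mathbb P[S]/(d+X)$ in hybrid $h$, and $\mathbb P[S]/z$ in hybrid $h+1$. Here $\mathbb P$ refers to hybrid $h$. The distance is therefore

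$$\mathbb E\Big[X\Big(\frac1z-\frac1{d+X}\Big)_+\Big]\le\frac{\mathbb E(d+X-z)_+}z,$$

which is at most $\delta(z)=\min\big(1,(q+\sqrt z)/z\big)$. For any fixed set $T\setminus P$, the sum of $\delta(z)$ over all $j$ is $O(\log(q+2))$.

Fix the random choices of the algorithm and the ideal oracle. The ideal run then depends on $j$ only through the bits $\mathbf 1[z>1]$. It is thus a binary tree with fewer than $2^q$ query nodes and at most $2^q$ outputs. It finds $j$ with probability at most $2^q/J$. Summing $\delta$ over its nodes bounds the total hybrid distance, averaged over $j$, by $O(2^q\log(q+2)/J)$. Hence $2^q\log(q+2)=\Omega(J)$, and $q=\Omega(\log\log n)$. ∎

### C. Proof of Theorem 1

If $\varepsilon<n^{-1/2}$, Lemma 9 gives $\Omega(n)$, and querying every singleton matches it. Otherwise, Theorem 6 gives the upper bound and Lemma 9 gives $\Omega(\log\log n+1/\varepsilon^2)$.

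For any $R\ge2$, there is an $R$-chain of length $K\ge\nu(R)/2$ and span at most $\sqrt n$. Take $\Lambda=g(t_K)$ and $B=\min(R,\varepsilon^2K/100)$. If $B\ge100$, the two values in Theorem 8(a) have ratio $1+20\varepsilon$. An estimator then identifies $\beta$ with probability above $0.64$, and so needs $\Omega(B/\varepsilon^2)$ queries. If $B<100$, Lemma 9 gives the same bound. In both cases,

$$Q_g(n,\varepsilon)=\Omega\big(\min\{R/\varepsilon^2,\ \nu(R)\}\big).\tag{8}$$

Let $\Phi$ be the infimum in Theorem 1. If $\Phi<4/\varepsilon^2$, we are done. Otherwise take $R=\varepsilon^2\Phi/2\ge2$. Then $R/\varepsilon^2=\Phi/2$, which forces $\nu(R)\ge\Phi/2$, and (8) gives $\Omega(\Phi)$. ∎

## VII. Consequences and discussion

Throughout this section, $n^{-1/2}\le\varepsilon\le1/2$. For $L\ge0$,

$$\inf_{R\ge2}\Big\{\frac R{\varepsilon^2}+\frac L{\log R}\Big\}=\Theta\Big(\frac1{\varepsilon^2}+\frac L{\log(2+\varepsilon^2L)}\Big).\tag{9}$$

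For the upper bound, take $R=\max(2,\varepsilon\sqrt L)$. For the lower bound, treat $R\ge2+\varepsilon^2L$ and $R<2+\varepsilon^2L$ separately.

### A. Moments

*Corollary 10:* For $0<p\le1$, the query complexity of $F_p$ is given by (1). Up to a constant factor, no admissible sum is harder than $F_{1/2}$.

*Proof:* For $g(t)=t^p$, the chain conditions say that $t_{k+1}/t_k\ge R^{1/\min(p,1-p)}$. Hence $\nu(R)=1+\lfloor\theta\log n/\log R\rfloor$, where $\theta=\min(1,(1-p)/p)$ lies in $[1-p,\,2(1-p)]$. This formula also holds for $p=1$. Apply Theorem 1 and (9). At $p=1/2$, $\nu(R)$ takes the largest value possible for any $g$. ∎

The function $\log(1+t)$ also attains the largest value of $\nu(R)$, through chains that start at a large enough $t_1$. In contrast, $\min(t,1)$ has $\nu(R)\le2$, so a capped sum costs $\Theta(\log\log n+1/\varepsilon^2)$.

The Rényi entropy of order $p$ of the distribution $w/W$ equals $(\ln F_p-p\ln W)/(1-p)$, and $W$ is cheap to estimate. So for fixed $0<p<1$, estimating this entropy within $\pm1/4$ takes $\Theta(\log n/\log\log n)$ labelled queries. The lower bound also applies to the unlabelled conditional samples of [3, 4].

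Beyond concavity the cost becomes polynomial. For fixed $p>1$, start from unit weights and raise one random weight to $(4n)^{1/p}$. This multiplies $F_p$ by at least $4$. Coupled with the run on unit weights, each query first deviates with probability at most $(4n)^{1/p}/n$. Hence $\Omega(n^{1-1/p})$ queries are needed.

### B. Shannon entropy

Suppose now that $W=1$ is promised, which is the model of [12]. Let $H=\sum_iw_i\ln(1/w_i)$.

*Theorem 11:* One can estimate $H$ within a factor $1\pm\varepsilon$, with probability at least $2/3$, using

$$O\left(\frac1{\varepsilon^2}+\frac{\log\log n}{\log(2+\varepsilon^2\log\log n)}\right)$$

queries. For every fixed $\varepsilon\le1/2$, the query complexity is $\Theta(\log\log n/\log\log\log n)$.

*Proof:* Let $g(t)=t\ln(1/t)$ for $t\le1/e$, and $g(t)=1/e$ beyond. This function is admissible.

*Upper bound:* Consider an $R$-chain of length $K\ge3$ and span at most $n$, and put $\sigma_k=\ln(1/t_k)$. Necessarily $t_{K-1}<1/e$, so $\sigma_1\ge R^{K-2}$ and $1\le\sigma_2\le\sigma_1/2$. Then $n\ge g(t_2)/g(t_1)\ge e^{\sigma_1/2}/\sigma_1$, which gives $\sigma_1=O(\log n)$. Hence $\nu(R)=O(1+\log\log n/\log R)$.

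As in [12], we first set aside the dominant elements. At most two weights exceed $1/e$, and $O(1)$ samples find them with probability $0.99$. We compute their contribution exactly and omit them from all later queries.

The remaining mass $V$ is then known, and we are done if it is zero. Otherwise the remaining contribution $G$ satisfies

$$V\max\big(1,\ln(1/V)\big)\le G\le V\ln(n/V).$$

These bounds have ratio at most $1+\ln n$. The second part of Theorem 6, together with (9), gives the claimed bound plus a term $O(1+\log\log\log n)$, which it absorbs.

*Lower bound:* It suffices to treat $\varepsilon=1/2$ and large $n$. Put

$$R=\log\log n,\qquad K=\Big\lfloor\frac{\ln\ln n}{4\ln R}\Big\rfloor,\qquad\ln\frac1{t_k}=R^{K-k}\sqrt{\ln n}.$$

This is an $R$-chain with $\ln(1/t_1)\le(\ln n)^{3/4}$, and (6) holds with $\Lambda=1$ and $B=K/400$. Draw an instance from Section VI-A. With probability at least $0.98$, we have $G\le3K$ if $\beta=\beta_0$, and $G\ge11K$ if $\beta=\beta_1$. Also $\mathbb EW\le2(B+1)/\sqrt{\ln n}$, so $W<K^{-2}$ with probability $1-o(1)$.

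We must normalize the instance without revealing $W$. Add $K^2$ elements of weight $K^{-2}$, and then subtract $W$ from a uniformly chosen one of them. When $W<K^{-2}$, the result is a probability distribution on $n+K^2$ points, with $G\le H\le G+2\ln K$. Comparing an estimate of $H$ with $5K$ therefore identifies $\beta$ with probability at least $2/3-0.02-o(1)$.

Suppose the estimator makes $q\le K$ queries, and run it on the vector before the subtraction. The two runs can be coupled to agree until this run returns the chosen element. That choice is independent of this run, so the event has probability at most $q/K^2=o(1)$. We thus identify $\beta$ with probability at least $0.64$ on an instance whose added elements have known weights. Theorem 8(b) gives $q=\Omega(K)$. ∎

## VIII. Conclusion

The cost of a concave sum in weighted group testing has three parts: $\log\log n$ queries to find the scale, $1/\varepsilon^2$ for precision, and a term counting the scales at which the function bends. The last term is invisible for the support size and the total weight, but at constant accuracy it dominates for every fixed moment between them. We have not determined the optimal dependence on the failure probability, or on $\varepsilon$ for Shannon entropy. It would also be interesting to extend the characterization to monotone functions that mix concave and convex ranges.
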